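# A Converse to the Backpressure Theorem for Symmetric Local Policies in Networks with Finite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which local policies are throughput optimal in the ordinary differential equation (ODE) model of buffered networks with at least two commodities and unrestricted routing. No functional form is imposed on the link rule. We assume that the policy is regular and symmetric in the commodities, and that sources admit traffic above thresholds, the largest of which diverges as the receiving buffer fills. Suppose that it stabilizes all networks, with a backlog bound that depends only on their size and spare capacity. We prove that, on the states with finite thresholds, it must be backpressure for an asymptotically unique pressure function, up to a relative error that vanishes under heavy congestion. When each threshold is finite and depends only on the queue of its own commodity, this condition is also sufficient. Within the same class, throughput optimality rules out link rules that are continuous up to a full buffer and, if thresholds are finite, continuous feedback with fewer coordinates than commodities. We also give a lossless throughput-optimal policy for shared buffers of any size.

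## I. Introduction

A network is overloaded when its queues keep growing. Sometimes the traffic exceeds what the links can carry, and sometimes the transmission policy wastes capacity that is available. A policy that avoids the second kind of overload is called *throughput optimal*.

Tassiulas and Ephremides [1] proved that backpressure has this property: each link serves the commodity whose backlog drops the most across it. Later work replaced backlogs by functions of backlogs [2] or by gradients of potentials [3], [4], and adapted the method to finite buffers [5], [6]. These results give sufficient conditions. Leonardi [4] names conditions that are both necessary and sufficient as the long-term goal of the subject.

Wu, Wu and Modiano [7] introduced an ODE framework in which this goal takes a precise form. Sources have unbounded buffers, internal buffers may be finite, and the rate of a link is an *arbitrary* function of the queues at its two ends. They study rates that increase with the upstream queue and decrease with the downstream queue, under a restriction on the coupling between commodities. They leave open both necessary conditions for stability and general networks with shared buffers.

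For one commodity, monotonicity and suitable boundary conditions already give throughput optimality, as shown by Como, Lovisari and Savla [8]. Several commodities behave differently. As a toy example, let each link divide its capacity in proportion to the positive backlog differences. This rule is monotone in each commodity's own queues, and it never idles while a difference is positive. Yet we show in Section III-D that it has equilibria with arbitrarily large backlog, in networks of bounded size whose spare capacity is bounded away from zero.

The closest necessity results that we know are those of Zhou and Wunder [9] (see also [10]). They concern a single-hop broadcast channel and constrain the weights of a scheduler that maximizes a weighted sum of rates. In our problem, the existence of node weights on which all links agree is what has to be proved. The freedom to route also matters: with fixed routes and unbounded buffers, there are throughput-optimal policies that never inspect downstream queues [11].

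We consider symmetric local policies with threshold admission, as specified in (A1)–(A4) below. Throughput optimality is understood with a uniform backlog bound (Definition 1). Our contributions are as follows.

(i) Every such throughput-optimal policy is asymptotically backpressure on the states with finite thresholds. Its pressure function is asymptotically unique (Theorem 1).

(ii) If each threshold is finite and depends only on its own commodity, this condition is necessary and sufficient, however the links couple the commodities. Stability of all networks is then decided by the equilibria of acyclic networks whose routes visit at most two relays (Theorem 2).

(iii) We derive two impossibility results for flow control (Theorem 3) and construct a throughput-optimal policy for general networks with shared buffers (Theorem 4).

The argument draws on several ideas from mathematical economics. Explaining finitely many decisions by dual prices follows Afriat [12]. The rigidity that appears with three alternatives (here, two commodities and idling) parallels Roberts' theorem [13]. Our "rulers" play the role of standard sequences in measurement theory [14], and we construct them by a fixed-point argument of the kind used for market equilibrium [15].

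## II. Multi-Commodity System

### A. Basic Setting

There are $C\ge2$ commodities. A *buffer* is a set $\{x\in\mathbb R_+^C:\|x\|<b\}$ with $0<b\le\infty$. Here $\|x\|=\sum_\ell x^\ell$ for a shared buffer and $\|x\|=\max_\ell x^\ell$ for per-commodity buffers. We fix finitely many buffer types and let $X$ be their disjoint union, so that a state also records its type.

A network has *sources* and *relays*. Source $o$ holds one commodity, with backlog $s_o\in\mathbb R_+$ and arrival rate $\lambda_o$. Relay $i$ has a state $x_i$ in one of the buffers, and an exit of capacity $\mu_i^\ell\ge0$ for each commodity $\ell$. *Access links* run from sources to relays. *Internal links* run between relays and can carry every commodity. Link $e$ has capacity $c_e$.

An *action* $u$ specifies the fractions of capacity in use:

- $a_e\in[0,1]$ on each access link;
- $g_e\in\Delta:=\{g\in\mathbb R_+^C:\sum_\ell g^\ell\le1\}$ on each internal link;
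- $h_i^\ell\in[0,1]$ on each exit.

The vector $q$ of all queue lengths follows $\dot q=F(u)$, where

$$
\dot s_o=\lambda_o-\sum_{e\text{ out of }o}c_ea_e,\qquad
\dot x_i^\ell=\sum_{e\in\mathcal A_i^\ell}c_ea_e+\sum_{e\text{ into }i}c_eg_e^\ell-\sum_{e\text{ out of }i}c_eg_e^\ell-\mu_i^\ell h_i^\ell. \tag{1}
$$

Here $\mathcal A_i^\ell$ is the set of access links into $i$ from sources of commodity $\ell$. The other two sums in $\dot x_i^\ell$ run over internal links.

A *local policy* consists of sets $A^\ell(s,y)\subseteq[0,1]$ and $G(x,y)\subseteq\Delta$, which are used on every link of every network. An action is *allowed* at $q$ if $a_e\in A^\ell(s_o,x_i)$ on each access link $(o,i)$ of commodity $\ell$, if $g_e\in G(x_i,x_j)$ on each internal link $(i,j)$, and if $h_i^\ell=1$ whenever $x_i^\ell>0$. Exits are thus work conserving. Set values let us treat continuous rate functions and switching rules together.

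A *trajectory* is an absolutely continuous curve in the state space that satisfies (1), for an allowed action, at almost every time. An *equilibrium* is a state with an allowed action $u$ such that $F(u)=0$.

Every policy in this paper satisfies the following assumptions.

**(A1) Regularity.** $A^\ell$ and $G$ have closed graphs and nonempty convex values.

**(A2) Symmetry.** Relabeling the commodities in the states relabels them in the allowed actions.

**(A3) Threshold admission.** For each $y$ and $\ell$ there is $T^\ell(y)\in[0,\infty]$ such that $A^\ell(s,y)$ lies below $1/2$ for $s<T^\ell(y)$, contains $1/2$ for $s=T^\ell(y)$, and lies above $1/2$ for $s>T^\ell(y)$.

**(A4) Back-off.** In each buffer, the *height* $\max_\ell T^\ell(y)$ is finite at $y=0$ and tends to infinity as $\|y\|\to b$.

Only (A1) and (A2) restrict $G$. Assumption (A3) holds for every continuous access rate that starts below $1/2$ and increases strictly with $s$. Assumption (A4) says that a nearly full buffer throttles at least one commodity. The sigmoid access rule of [7] satisfies both, provided that its offset is smaller than the buffer size.

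The thresholds are continuous as maps into $[0,\infty]$. Indeed, let $y_j\to y$ and $s<T^\ell(y)$. If $T^\ell(y_j)<s$ infinitely often, then (A1) puts a value of at least $1/2$ in $A^\ell(s,y)$, contrary to (A3). The case $s>T^\ell(y)$ is symmetric. By (A4), the states of height at most $s$ therefore form a compact set for each finite $s$.

### B. Stability and Pressure

A network has *slack* $\varepsilon>0$ if some action, allowed or not, has $F(u)\le-\varepsilon$ in every coordinate. Let $\mathcal N(N,\varepsilon)$ be the class of networks with slack $\varepsilon$, at most $N$ nodes, at most $N$ links, and all arrival rates and capacities at most $N$.

**Definition 1.** A policy is *throughput optimal* if for all $N,\varepsilon$ there is $B<\infty$ such that, in every network of $\mathcal N(N,\varepsilon)$, every trajectory on $[0,\infty)$ satisfies $\limsup_{\tau\to\infty}s_o(\tau)\le B$ at every source.

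This is the form of bound that the usual drift argument gives. It is stronger than boundedness of each trajectory separately, which is the notion used in [7].

A policy is *lossless* if, in every network, a trajectory starts from every state and every trajectory extends to $[0,\infty)$. No buffer then ever fills. We do not assume this property, but we verify it for the policy that we construct.

For necessity we use much less than Definition 1. Call a network *elementary* if each relay meets at most one internal link. Such a network is acyclic, and its routes visit at most two relays. Since equilibria are trajectories, throughput optimality implies the following condition.

**(E)** For all $N,\varepsilon$, the source backlogs are uniformly bounded over all equilibria of elementary networks in $\mathcal N(N,\varepsilon)$.

We next measure the distance of a policy from backpressure. For $z\in\mathbb R^C$ and $g\in\Delta$, put $z^0=0$, $g^0=1-\sum_{\ell\ge1}g^\ell$, and

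$$
r(z,g)=\max\{0,z^1,\dots,z^C\}-g\cdot z=\sum_{\ell=0}^Cg^\ell\Big(\max_{0\le m\le C}z^m-z^\ell\Big). \tag{2}
$$

For scalars, put $r(z,a)=\max\{0,z\}-az$. These quantities are nonnegative. They vanish exactly when the action is a backpressure choice for the pressure difference $z$.

A nonnegative nondecreasing function $\varphi$ assigns pressure $\varphi(s)$ to a source with backlog $s$, and pressures

$$p^\ell(x)=\varphi(T^\ell(x))$$

to a relay state of finite height. On such states we distinguish three kinds of *decision*.

| Decision | Regret under $\varphi$ |
|---|---|
| internal: $(x,y,g)$ with $g\in G(x,y)$ | $r(p(x)-p(y),g)$ |
| access: $(s,y,\ell,a)$ with $a\in A^\ell(s,y)$ | $r(\varphi(s)-p^\ell(y),a)$ |
| idle exit: $(x,\ell)$ with $x^\ell=0$ | $p^\ell(x)$ |

The *levels* of a decision are all the thresholds of its relay states, together with $s$ for an access decision. Its *height* is its largest level. Let $\omega_\varphi(s)$ be the supremum of the regrets of the decisions of height at most $s$. Changing all pressures by at most $\delta$ changes each regret by at most $4\delta$.

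**Definition 2.** A policy is *asymptotically backpressure* if there is a nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$, not identically zero, such that

$$\omega_\varphi(s)/\varphi(s)\to0\qquad(s\to\infty).$$

We call $\varphi$ a *scale* of the policy.

Finally, let $\pi\ge0$ be any vector of prices on the queues of a network. Let $z_e$ be the price at the tail of $e$ minus the price at its head, taken for the source's commodity on an access link. Define the total regret

$$
R(\pi,u)=\sum_{\text{access}}c_e\,r(z_e,a_e)+\sum_{\text{internal}}c_e\,r(z_e,g_e)+\sum_{i,\ell}\mu_i^\ell(1-h_i^\ell)\pi_i^\ell.
$$

It is convex in $\pi$, and $\min_uR(\pi,u)=0$. Substituting (1) gives, for any two actions,

$$
\pi\cdot F(u)-\pi\cdot F(u')=R(\pi,u)-R(\pi,u'). \tag{3}
$$

## III. Stability Analysis

We first show that any short list of decisions at a great height is explained by some pressures. These may depend on the list. We then construct lists that admit essentially one explanation, and use them to obtain a single scale.

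### A. Local Result

**Lemma 1.** Assume (E). For every $n$ and $\varepsilon>0$ there is $S$ with the following property. Take any list of at most $n$ decisions, at most one of them an access decision, whose largest level $H$ exceeds $S$. Then there is a nondecreasing $\psi:[0,H]\to[0,1]$ with $\psi(H)=1$ under which each listed decision has regret at most $\varepsilon$.

*Proof.* **Step 1: an equilibrium that contains the list.** Let $\mathcal T$ be the set of levels in the list. For each $t\in\mathcal T$ and each $\ell$, create a source $(t,\ell)$ of commodity $\ell$ with backlog $t$.

For each internal decision $(x,y,g)$, create two new relays in states $x$ and $y$, joined by a link of capacity 1 with action $g$. For each other decision, create one new relay in the state that it names.

Join every source to every relay by a link of capacity 4. On the link from $(t,\ell)$ to a relay in state $x$, use the action $1/2$ if $t=T^\ell(x)$. Otherwise use the listed action if this link represents the access decision, and any allowed action if it does not.

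Add a copy of these relays, links and actions for every other permutation of the commodities, attached to the correspondingly permuted sources. The copied actions are allowed by (A2).

A relay in state $x$ receives commodity $\ell$ at rate 2 from the source $(T^\ell(x),\ell)$, and forwards it at rate at most 1. Its surplus $\nu$ of that commodity is therefore positive. If $x^\ell>0$, set $\mu=\nu$ and $h=1$. If $x^\ell=0$, set $\mu=\nu+1$ and $h=\nu/(\nu+1)$, so that $\mu(1-h)=1$. Give each source an arrival rate equal to its outflow.

We now have an elementary network and an allowed action $u^*$ with $F(u^*)=0$. Its size and rates are bounded by a number $N$ that depends only on $n$ and $C$. One of its sources has backlog $H$.

**Step 2: prices.** Put $\delta=\min\{1,\varepsilon\}/(18CN)$, and let $S$ be the bound in (E) for $(N,\delta)$. Since $H>S$, the network does not have slack $\delta$. By the minimax theorem, there is a probability vector $\pi$ with $-\pi\cdot F(u)<\delta$ for every action $u$. Choosing $u$ with $R(\pi,u)=0$ and applying (3) gives

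$$R(\pi,u^*)<\delta.$$

The function $R(\cdot,u^*)$ is convex and invariant under the permutations. After averaging, we may assume that the price of source $(t,\ell)$ is a number $w(t)$ that does not depend on $\ell$.

Each term of $R(\pi,u^*)$ is less than $\delta$. For a relay $i$ in state $x$, the access links and (A3) give

$$
\begin{aligned}
|w(t)-\pi_i^\ell|&<\delta/2&&\text{if }t=T^\ell(x),\\
w(t)&>\pi_i^\ell-\delta/2&&\text{if }t>T^\ell(x),\\
w(t)&<\pi_i^\ell+\delta/2&&\text{if }t<T^\ell(x).
\end{aligned}
$$

At most one element of $\mathcal T$ is not a threshold of a relay. Hence $w(t')<w(t)+\delta$ whenever $t'<t$ in $\mathcal T$. There are at most $CN$ queues, so

$$W:=\max w\ge\frac1{CN}-\frac\delta2\ge\frac1{2CN}.$$

Define $\psi(t)=W^{-1}\max\{w(t'):t'\in\mathcal T,\ t'\le t\}$, with value 0 if the set is empty. Then $\psi$ is nondecreasing and $\psi(H)=1$. The pressures under $W\psi$ differ from $\pi$ by at most $2\delta$.

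An access decision with $s=T^\ell(y)$ has zero regret under every function. Every other listed decision occurs in $R(\pi,u^*)$ with coefficient at least 1. Its regret under $\psi$ is thus at most $9\delta/W\le\varepsilon$. ∎

### B. Existence of Rulers

Fix a buffer type and an integer $n\ge1$. Consider a network without sources whose relays, all of this type, are indexed by $v\in\{0,\dots,n\}^C$. Its links are $v\to v+e_m$ and $v+\mathbf1\to v$, whenever both ends exist. Here $e_m$ is a unit vector and $\mathbf 1=(1,\dots,1)$. All links and exits have capacity 1.

Define a reference action $u^\circ$ as follows.

- On $v\to v+e_m$, each commodity other than $m$ gets rate $1/C$, and commodity $m$ gets rate 0.
- On $v+\mathbf1\to v$, every commodity gets rate $1/C$.
- At the exits, $h_v^\ell=1$ if $v^\ell>0$, and $h_v^\ell=0$ otherwise.

**Definition 3.** A *ruler of order $n$* is a state $(x_v)$ of this network, with finite thresholds, together with an allowed action $u$ such that

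$$F_v^\ell(u)\ge F_v^\ell(u^\circ)\quad\text{whenever }x_v^\ell>0.$$

Its *height* is the largest height of its relays, and its *marks* are $t_j=T^1(x_{j\mathbf1})$ for $0\le j\le n$. Its *decisions* are those on its links and the idle exits at its empty queues.

The next lemma does not use (E).

**Lemma 2.** For every $n$ there is $\varepsilon_n\in(0,1/n]$ such that the following hold.

(a) For every finite $s$ above the height of the empty buffer, there is a ruler of order $n$ and height $s$.

(b) Take any ruler of order $n$ and height $s$. If its decisions have regret at most $\varepsilon_n$ under a nondecreasing $\psi:[0,s]\to[0,1]$, then

$$
\Big|\psi(T^\ell(x_v))-\psi(s)\frac{v^\ell}{n}\Big|\le\frac1{4n}\quad\text{for all }v,\ell. \tag{4}
$$

(c) If $\psi$ and $\psi'$ both satisfy the hypothesis of (b) for the same ruler and $\psi'(s)=1$, then $t_0<\dots<t_n$ and $|\psi-\psi(s)\psi'|\le2/n$ on $[0,s]$.

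*Proof.* We first show that, for $\pi\ge0$,

$$
R(\pi,u^\circ)=0\iff\text{there is }c\ge0\text{ with }\pi_v=cv\text{ for all }v. \tag{5}
$$

The implication from right to left follows by substitution. Conversely, suppose that $R(\pi,u^\circ)=0$. The link $v\to v+e_m$ is partly idle, so (2) gives $\pi_v^\ell=\pi_{v+e_m}^\ell$ for $\ell\ne m$. Thus $\pi_v^\ell=f_\ell(v^\ell)$ for some functions $f_\ell$.

The link $v+\mathbf1\to v$ shows that $f_\ell(v^\ell+1)-f_\ell(v^\ell)$ is the same for all $\ell$. The coordinates of $v$ vary independently and $C\ge2$, so all these increments equal one constant $c$. The exits give $f_\ell(0)=0$. This proves (5).

(a) By (A4), choose $\beta_1\in(0,b)$ such that every state of norm $\beta_1$ has height greater than $s$. For a probability vector $\xi=(\xi_v^\ell)$ and $\beta\in[0,\beta_1]$, define the network state

$$x_v(\xi,\beta)=\frac{\beta\,\xi_v}{\max_{v'}\|\xi_{v'}\|}.$$

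Map each triple $(\xi,\beta,u)$ to the set of triples $(\xi',\beta',u')$ such that:

- $\xi'$ maximizes $\xi'\cdot(F(u)-F(u^\circ))$ among probability vectors;
- $\beta'=\beta_1$ if the height of $x(\xi,\beta)$ is below $s$, $\beta'=0$ if it is above $s$, and $\beta'\in[0,\beta_1]$ if it equals $s$;
- $u'$ is allowed at $x(\xi,\beta)$.

This correspondence acts on a compact convex set. By (A1) and the continuity of the thresholds, it has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

At the fixed point, a height below $s$ would force $\beta=\beta_1$, and hence a height above $s$. A height above $s$ would force $\beta=0$, and hence a height below $s$. So the height equals $s$, and $\beta>0$.

For the prices $\pi_v=v$, equations (3) and (5) give

$$\pi\cdot(F(u)-F(u^\circ))=R(\pi,u)\ge0.$$

The largest coordinate of $F(u)-F(u^\circ)$ is therefore nonnegative. The vector $\xi$ is supported on the largest coordinates, and $x$ has the same support. The fixed point is a ruler.

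(b) Put $\pi_v^\ell=\psi(T^\ell(x_v))$, so that $\max\pi=\psi(s)$. Suppose that the regrets are at most $\varepsilon$. Then $\pi_v^\ell\le\varepsilon$ at every empty queue. For a constant $K$ that depends only on $n$ and $C$, Definition 3 gives

$$R(\pi,u)\le K\varepsilon,\qquad \pi\cdot(F(u)-F(u^\circ))\ge-K\varepsilon.$$

By (3), $R(\pi,u^\circ)\le2K\varepsilon$.

Now consider the price vectors with entries in $[0,1]$ for which some $|\pi_v^\ell-(\max\pi)v^\ell/n|$ is at least $1/(4n)$. They form a compact set, on which $R(\cdot,u^\circ)$ has a positive minimum by (5). Choose $\varepsilon_n\le1/n$ so that $2K\varepsilon_n$ is below this minimum.

(c) By (4), the values $\psi'(t_j)$ increase strictly, and hence so do the marks. Both $\psi$ and $\psi(s)\psi'$ are nondecreasing with values in $[0,\psi(s)]$. At $t_j$, both are within $1/(4n)$ of $\psi(s)j/n$. On each interval into which the marks divide $[0,s]$, the two functions therefore lie in a common interval of length at most $3/(2n)$. ∎

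### C. Global Result

**Theorem 1.** Let $C\ge2$, and let a local policy satisfy (A1)–(A4). If it is throughput optimal, or merely satisfies (E), then it is asymptotically backpressure. Moreover:

(a) any two scales $\varphi$ and $\tilde\varphi$ satisfy

$$\sup_{0\le t\le s}\left|\frac{\varphi(t)}{\varphi(s)}-\frac{\tilde\varphi(t)}{\tilde\varphi(s)}\right|\to0\qquad(s\to\infty);$$

(b) for each scale, each buffer type, each $n$ and all large $s$, that buffer contains states $x_v$ of height at most $s$, indexed by $v\in\{0,\dots,n\}^C$, such that

$$\left\|\frac{p(x_v)}{\varphi(s)}-\frac vn\right\|_\infty\le\frac1{4n}.$$

*Proof.* The Appendix constructs a scale from Lemmas 1 and 2. Given any scale $\varphi$ and any $n$, all decisions of height at most $s$ have regret at most $\varepsilon_n$ under $\varphi/\varphi(s)$ once $s$ is large. Take a ruler of order $n$ and height $s$. Then (a) follows from Lemma 2(c), and (b) follows from Lemma 2(b). ∎

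Part (b) says that the normalized pressures become dense in $[0,1]^C$. Definition 2 therefore cannot be met by a degenerate scale that makes every comparison a tie. Away from near-ties, the access thresholds and one scalar function asymptotically determine the whole internal link rule.

### D. A Necessary and Sufficient Condition

**Theorem 2.** Let $C\ge2$, and let a local policy satisfy (A1)–(A4) with all thresholds finite.

(a) Condition (E) holds if and only if the policy is asymptotically backpressure.

(b) Suppose that $T^\ell(y)$ depends only on $y^\ell$ and the buffer type. Then throughput optimality, condition (E), and asymptotic backpressure are equivalent.

(c) Without that hypothesis, an asymptotically backpressure policy is throughput optimal whenever its pressure $p$ is the gradient of a $C^1$ function on each buffer.

*Proof.* Necessity is Theorem 1. For sufficiency we use the drift argument of [1]. Let $\varphi$ be a scale, and take a network in $\mathcal N(N,\varepsilon)$.

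At a state $q$, let $\pi$ be the vector of pressures, and let $H$ be the largest source backlog or relay height. The pressures sum to at least $\varphi(H)$. Every allowed action satisfies $R(\pi,u)\le(C+1)N^2\omega_\varphi(H)$. Applying (3) with an action $u'$ that realizes the slack gives

$$
\pi\cdot F(u)\le-\varepsilon\varphi(H)+(C+1)N^2\omega_\varphi(H). \tag{6}
$$

There is $S=S(N,\varepsilon)$ with $\varphi(S)>0$ such that the right side is at most $-\varepsilon\varphi(S)/2$ whenever $H\ge S$. No equilibrium has $H\ge S$, which proves (a).

In case (b), write $T^\ell(y)=\theta(y^\ell)$ and put

$$\Phi(y)=\sum_\ell\int_0^{y^\ell}\varphi(\theta(t))\,dt.$$

In case (c), let $\nabla\Phi=p$ and $\Phi(0)=0$. In both cases $\Phi$ is nonnegative and locally Lipschitz. Define

$$
L(q)=\sum_o\int_0^{s_o}\varphi(t)\,dt+\sum_i\Phi(x_i). \tag{7}
$$

Trajectories are Lipschitz, so $\dot L=\pi\cdot F(u)$ almost everywhere.

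On the compact set $\{H\le S\}$, the function $L$ is bounded by a constant $L_0$ that depends only on $N$, $S$ and the policy. By (6), $L$ decreases at a fixed positive rate while it exceeds $L_0$. Every trajectory on $[0,\infty)$ thus eventually remains in $\{L\le L_0\}$. On that set, $s_o\le S+L_0/\varphi(S)$. ∎

Part (b) covers per-commodity and unbounded buffers in which admission looks only at the receiving queue. For this class it carries out the reduction of stability to a test on equilibria proposed in [7], with no restriction on the coupling in $G$.

**Policy based on Proportional Sharing:** We return to the example of Section I, with $C=2$ and unbounded buffers. A source sends at full rate when $s>y^\ell$ and is silent when $s<y^\ell$, so $T^\ell(y)=y^\ell$. An internal link divides its capacity in proportion to $(x^\ell-y^\ell)_+$. At discontinuities we take the convex hull of the limiting actions.

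The link uses $g=(2/3,1/3)$ both from $(s,s/2)$ to $(0,0)$ and from $(s,s)$ to $(0,s/2)$. Under any nondecreasing $\varphi$, the two regrets are

$$\tfrac13\big(\varphi(s)-\varphi(s/2)\big)\qquad\text{and}\qquad\tfrac13\big(\varphi(s/2)-\varphi(0)\big).$$

An idle exit has regret $\varphi(0)$. Hence $\varphi(s)\le7\omega_\varphi(s)$, and no scale exists. By Theorem 1, the policy violates (E).

## IV. Shared Buffer Case Study

Two designs are natural for a shared buffer. One multiplies a link rate by a smooth blocking factor, as in [7]. The other reports only the total occupancy upstream. The next theorem, which applies to per-commodity buffers as well, limits both.

**Theorem 3.** Let $C\ge2$, and let a throughput-optimal local policy satisfy (A1)–(A4). Consider $G$ on links between relays of one buffer type.

(a) If the buffer is finite, then $G$ is not a single-valued function that extends continuously to pairs of states in the closed buffer.

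(b) If all thresholds are finite and $G(x,y)$ depends on $y$ only through a continuous signal $\chi(y)\in\mathbb R^d$, then $d\ge C$.

*Proof.* Let $\varphi$ be a scale from Theorem 1, and write $\omega=\omega_\varphi$.

(a) Suppose that such an extension exists. Fix $n$, and take $s$ so large that Theorem 1(b) holds and $\omega(s)\le\varphi(s)/(8n)$. Put $y_j=x_{j\mathbf1}$ for $0\le j\le n$.

For $j>k$, every coordinate of $p(y_j)-p(y_k)$ is at least $\varphi(s)/(2n)$. By (2), the coordinates of $G(y_j,y_k)$ sum to at least $3/4$, while those of $G(y_k,y_j)$ sum to at most $1/4$.

Since $G$ is uniformly continuous, the states $y_0,\dots,y_n$ are separated by a positive distance that does not depend on $n$. For large $n$, this is impossible in a bounded buffer.

(b) We use the case $r=2$ of a theorem of Karasev [16, Theorem 1.1]: *under any continuous map from a $C$-dimensional simplex to $\mathbb R^{C-1}$, the images of all facets have a common point.*

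Suppose that $d<C$, and take $0<\beta<b$. Radial rescaling identifies $\{y\ge0:\|y\|\le\beta\}$ with a simplex whose facets correspond to $\{\|y\|=\beta\}$ and the sets $\{y^\ell=0\}$. There are thus states $y_0,\dots,y_C$ with the same signal such that $\|y_0\|=\beta$ and $y_\ell^\ell=0$ for $\ell\ge1$.

Let $s$ be their largest height. By (A4), $s\to\infty$ as $\beta\to b$. Choose $y$ among them and a commodity $\ell$ with $T^\ell(y)=s$. Then $p^\ell(y)=\varphi(s)$, whereas $p^\ell(y_\ell)\le\omega(s)$.

Theorem 1(b), with $n=2$ and $v=e_\ell$, gives a state $x$ of height at most $s$ such that

$$\tfrac38\varphi(s)\le p^\ell(x)\le\tfrac58\varphi(s),\qquad p^m(x)\le\tfrac18\varphi(s)\quad(m\ne\ell).$$

Take $g\in G(x,y)=G(x,y_\ell)$. Applying (2) to these two decisions yields

$$\tfrac38\,g^\ell\varphi(s)\le\omega(s),\qquad(1-g^\ell)\big(\tfrac14\varphi(s)-\omega(s)\big)\le\omega(s).$$

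For large $s$, the first inequality forces $g^\ell<1/2$ and the second forces $g^\ell>1/2$, a contradiction. ∎

Part (a) applies to link rules assembled continuously from the sigmoid factors of [7], at every finite steepness. Part (b) excludes feedback of the total occupancy alone.

Sharing a buffer is nevertheless compatible with full throughput. The following policy is of the gradient type studied in [3], [4]. Its potential diverges on the whole face $\sum_\ell x^\ell=b$, while every empty queue keeps zero pressure.

**Policy based on a Shared Barrier:** For a state $x$ in a shared buffer of finite size $b$, let $\kappa(x)>0$ be the unique solution of

$$\sum_\ell\sqrt{(x^\ell)^2+\kappa^2}=b.$$

Put $\Phi=1/\kappa-C/b$ and $p=\nabla\Phi$, and define

$$
A^\ell(s,y)=\arg\max_{a\in[0,1]}a\,(s-p^\ell(y)),\qquad G(x,y)=\arg\max_{g\in\Delta}\,g\cdot(p(x)-p(y)). \tag{8}
$$

**Theorem 4.** For shared buffers of any finite positive sizes, policy (8) satisfies (A1)–(A4), is lossless, and is throughput optimal. In every network with positive slack, all queues tend to zero.

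*Proof.* Write $d_\ell=\sqrt{(x^\ell)^2+\kappa^2}$, so that $\kappa\le d_\ell\le b$. Implicit differentiation and the definition of $\kappa$ give

$$
p^\ell(x)=\frac{x^\ell/d_\ell}{\kappa^3\sum_m1/d_m}\ge\frac{x^\ell}{bC\kappa^2},\qquad
b-\|x\|=\sum_\ell\frac{\kappa^2}{d_\ell+x^\ell}\ge\frac{C\kappa^2}{2b}.
$$

Thus $p^\ell(x)=0$ exactly when $x^\ell=0$. Both $\Phi$ and $\max_\ell p^\ell$ diverge as the buffer fills. The thresholds are $T=p$, so (A1)–(A4) hold. All regrets vanish for $\varphi(s)=s$, and Theorem 2(c) gives throughput optimality.

An empty queue has zero pressure, so every state has an allowed action that serves no empty queue. Its drift is tangent to the nonnegative orthant. The allowed drifts are bounded and convex and have a closed graph. The viability theorem [17, Ch. 4] therefore gives a local trajectory from every state.

The function $L$ in (7) has compact sublevel sets in the state space. Comparing with the all-idle action in (3) gives $\dot L\le\sum_o\lambda_os_o$. Source backlogs grow at most linearly, so $L$ is bounded on bounded time intervals. Every trajectory therefore extends to all time, even under overload.

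With slack $\varepsilon$, equation (3) gives $\dot L\le-\varepsilon\|\pi\|_1$. Both $L$ and $\|\pi\|_1$ are continuous and vanish only at the empty state. Compactness of the sublevel sets now gives $q\to0$. ∎

## V. Conclusion

Among symmetric local policies satisfying (A1)–(A4), uniform stability of all multi-commodity networks forces asymptotic backpressure on the states with finite thresholds. When each threshold is finite and depends only on its own commodity, this characterizes throughput optimality completely. For shared buffers with finite thresholds, it characterizes uniformly bounded equilibria, but our proof of dynamic stability also needs the pressure to be a gradient. We have not treated asymmetric policies, backlog bounds that are not uniform, or discrete packet models.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

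[2] A. Eryilmaz, R. Srikant, and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Netw.*, vol. 13, no. 2, 2005.

[3] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, vol. 47, no. 6, 2009.

[4] E. Leonardi, "Throughput optimal scheduling policies in networks of constrained queues," arXiv:1304.2554.

[5] P. Giaccone, E. Leonardi, and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 18, no. 2, 2007.

[6] L. B. Le, E. Modiano, and N. B. Shroff, "Optimal control of wireless networks with finite buffers," in *Proc. IEEE INFOCOM*, 2010.

[7] X. Wu, D. Wu, and E. Modiano, "An ordinary differential equation framework for stability analysis of networks with finite buffers," arXiv:2411.03780.

[8] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993.

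[9] C. Zhou and G. Wunder, "A fundamental characterization of stability in broadcast queueing systems," in *Proc. IEEE ISIT*, 2009.

[10] G. Wunder, C. Zhou, and M. Kasparick, "Stability and cost optimization in controlled random walks using scheduling fields," arXiv:1301.1917.

[11] M. Bramson, B. D'Auria, and N. Walton, "Proportional switching in FIFO networks," arXiv:1412.4390.

[12] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, no. 1, 1967.

[13] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[14] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky, *Foundations of Measurement*, vol. I. Academic Press, 1971.

[15] G. Debreu, "Market equilibrium," *Proc. Natl. Acad. Sci. USA*, vol. 42, no. 11, 1956.

[16] R. N. Karasev, "A topological central point theorem," arXiv:1011.1802.

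[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

## Appendix

### A. Scales on Bounded Intervals

**Lemma 3.** Assume (E). There are a number $S_0$ and nondecreasing functions $\psi_s:[0,s]\to[0,1]$ with $\psi_s(s)=1$, for $s\ge S_0$, with the following properties.

(a) $\omega_{\psi_s}(s)\to0$ as $s\to\infty$.

(b) There is a function $\eta\le0.1$, with $\eta(s')\to0$ as $s'\to\infty$, such that

$$|\psi_s(t)-\psi_s(s')\psi_{s'}(t)|\le\eta(s')\qquad\text{for }0\le t\le s'\le s,\ s'\ge S_0.$$

(c) For every compact interval $I\subset[S_0,\infty)$ there is $\gamma\in(0,1]$ such that $\psi_s(s-\gamma)\ge0.8$ for all $s\in I$.

*Proof.* All rulers below use one fixed buffer type.

(a) Fix $n$, and take a ruler of order $n$ and height $s$. Its number of decisions is bounded in terms of $n$ and $C$. For large $s$, Lemma 1 gives a nondecreasing $\psi$ with $\psi(s)=1$ under which these decisions have regret at most $\varepsilon_n$.

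Add any one decision of height at most $s$ to the list. Lemma 1 gives a corresponding function $\psi'$ for the enlarged list. The required lower bound on $s$ does not depend on the added decision. Lemma 2(c) gives $|\psi-\psi'|\le2/n$, so the added decision has regret at most $\varepsilon_n+8/n$ under $\psi$. Since it was arbitrary,

$$\omega_\psi(s)\le9/n.$$

The infimum of $\omega_\psi(s)$ over nondecreasing $\psi:[0,s]\to[0,1]$ with $\psi(s)=1$ therefore tends to zero. Choose $\psi_s$ within $1/s$ of this infimum.

(b) Fix $n$. When $s'$ is large, (a) gives $\omega_{\psi_s}(s)\le\varepsilon_n$ for all $s\ge s'$. Apply Lemma 2(c) to a ruler of height $s'$, with $\psi$ the restriction of $\psi_s$ and $\psi'=\psi_{s'}$. The difference in (b) is then at most $2/n$. Its supremum $\eta(s')$ thus tends to zero, and we choose $S_0$ so that $\eta\le0.1$.

(c) Increase $S_0$ so that it exceeds the height of the empty buffer and $\omega_{\psi_s}(s)\le\varepsilon_{10}$ for $s\ge S_0$.

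The rulers of order 10 with height in $I$ form a compact set. Indeed, their states and actions lie in a compact set, and the allowed actions have a closed graph. The inequality in Definition 3 passes to limits, because a queue that is positive in the limit is eventually positive along the sequence.

For each such ruler, of height $s$, Lemma 2(c) applied to $\psi_s$ gives $t_9<t_{10}\le s$. Marks and heights are continuous, so $s-t_9\ge\gamma$ for one $\gamma\in(0,1]$ and all these rulers. There is a ruler at each $s\in I$ by Lemma 2(a). Inequality (4) now gives

$$\psi_s(s-\gamma)\ge\psi_s(t_9)\ge\tfrac9{10}-\tfrac1{40}>0.8.\qquad∎$$

Part (c) prevents the pressure from jumping by an infinite factor, or from diverging at a finite level.

### B. Construction of the Scale in Theorem 1

**Case 1: for some $t\ge S_0$, we have $\psi_s(t)\ge1/2$ for arbitrarily large $s$.**

Extend each $\psi_s$ by the value 1 beyond $s$. By Helly's selection theorem, along some sequence of such values $s\to\infty$, these functions converge pointwise to a nondecreasing $\varphi$ with $\varphi(t)\ge1/2$. By Lemma 3(a), every decision has zero regret under $\varphi$. Hence $\varphi$ is a scale.

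**Case 2: for every $t\ge S_0$, we have $\psi_s(t)<1/2$ for all large $s$.**

We construct $S_0=s_0<s_1<\cdots$ such that

$$\rho_k:=\psi_{s_{k+1}}(s_k)\in[\tfrac14,\tfrac12).$$

Given $s_k$, put

$$s^*=\inf\{s\ge s_k:\psi_s(s_k)<1/2\},$$

which is finite. Take $\gamma$ from Lemma 3(c) for $I=[s_k,s^*+1]$. Choose $s_{k+1}\in[s^*,s^*+\gamma)$ with $\rho_k<1/2$, and put $s'=s_{k+1}-\gamma$.

Since $\psi_{s_{k+1}}(s')\ge0.8>\rho_k$, we have $s'>s_k$. Since $s'<s^*$, we have $\psi_{s'}(s_k)\ge1/2$. Lemma 3(b) gives

$$\rho_k\ge0.8\cdot0.5-0.1>1/4.$$

The sequence tends to infinity. Otherwise a single $\gamma$ in Lemma 3(c) would serve for all its terms, and $\rho_k<1/2$ would force $s_{k+1}-s_k>\gamma$ for every $k$.

Set $M_0=1$ and $M_{k+1}=M_k/\rho_k$. Define

$$\varphi=\psi_{s_0}\ \text{ on }[0,s_0],\qquad\varphi=M_{k+1}\psi_{s_{k+1}}\ \text{ on }(s_k,s_{k+1}].$$

Then $\varphi(s_k)=M_k$, and $\varphi\ge M_{k+1}\rho_k=M_k$ on $(s_k,s_{k+1}]$. Thus $\varphi$ is nondecreasing on $\mathbb R_+$.

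Let $D_k=\sup_{[0,s_k]}|\varphi/M_k-\psi_{s_k}|$. For $t\le s_k$, Lemma 3(b) gives

$$
\Big|\frac{\varphi(t)}{M_{k+1}}-\psi_{s_{k+1}}(t)\Big|\le\rho_kD_k+\big|\rho_k\psi_{s_k}(t)-\psi_{s_{k+1}}(t)\big|\le\frac{D_k}2+\eta(s_k).
$$

On $(s_k,s_{k+1}]$ the left side vanishes. Hence $D_{k+1}\le D_k/2+\eta(s_k)$, and so $D_k\to0$.

Finally, let $s\in(s_k,s_{k+1}]$. Then $\varphi(s)\ge M_k\ge M_{k+1}/4$, and

$$
\frac{\omega_\varphi(s)}{\varphi(s)}\le\frac{4\,\omega_\varphi(s_{k+1})}{M_{k+1}}\le4\Big(\omega_{\psi_{s_{k+1}}}(s_{k+1})+4D_{k+1}\Big).
$$

The right side tends to zero, so $\varphi$ is a scale. ∎
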